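# A Short Convergence Proof for Distributed Detection-Estimation in Sensor Networks with Unknown Sensor Defects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mixed detection-estimation (MDE) algorithm of Zhou, Li, Kar, Huie, Poor, and Cui, in which networked sensors estimate a scalar while each decides whether its own observation contains any signal. Their main theorem states that the local decisions and estimates converge almost surely, and it identifies the limit. We give a short, self-contained proof for every connected network, every prior, and the full class of admissible step sizes. A level-crossing argument shows that the estimates converge for every observation vector. A comparison of two runs shows that the limit almost surely avoids the decision thresholds, so the decisions eventually stop changing.

**Index Terms.** Distributed estimation, consensus + innovations, sensor defects, almost sure convergence, monotone systems.

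## I. Introduction

A sensor network with defective nodes has to solve two problems together: deciding which observations to trust, and agreeing on an estimate from the trusted ones. Distributed methods for such tasks fall into two families. The first uses soft assignments, as in the distributed expectation-maximization scheme of [2]. The second uses hard decisions, which make the dynamics discontinuous. It includes networked $K$-means [3], the input driven consensus algorithm of Fagnani, Fosson, and Ravazzi [4], and the mixed detection-estimation (MDE) algorithm of Zhou *et al.* [1]. The closest relative of the MDE convergence theorem is [4, Theorem 4.1]. That result assumes a fixed consensus matrix and a gain with $\gamma(t)\ge 1/t$ and $\gamma(t)\sim\gamma(t+1)$, so it does not cover MDE.

The only proof we know of the MDE convergence theorem [1, Theorem 1] is the original one. It partitions the real axis, follows a small interval containing all local estimates, distinguishes two kinds of motion of that interval, and bounds the number of switches between them. This takes nine lemmas. When the estimates remain near a decision threshold, the last of them [1, Lemma 14] takes for granted that the decisions settle.

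In this paper we prove the theorem with three short lemmas.

1. The nodes track their network average.
2. The average estimate converges, because it cannot keep crossing a non-threshold level in both directions. This replaces the whole analysis of motions and switches.
3. The limit is almost surely not a threshold, because raising a suitable observation strictly raises the limit without raising the threshold. This proves that the decisions settle.

The network averages and thresholds are taken from [1], and the first lemma is a standard mixed time-scale estimate (cf. [5]). The crossing argument is a deterministic form of one familiar from urn processes [6]. The third step borrows from Hirsch's theory of monotone systems [7] the idea of using order to make an exceptional set countable on lines. We use these ideas, but no result from these works.

Sections II and III recall the model and the algorithm, and Section IV states the theorem. Section V proves the tracking lemma, Section VI proves the theorem, and Section VII concludes. The Appendix, which the proof does not use, shows by example that the decisions can fail to settle.

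## II. Network Model

The sensors $1,\dots,n$ are the vertices of an undirected graph with neighbor sets $\Omega_i$ and Laplacian $L$, so that $(Lz)_i=\sum_{j\in\Omega_i}(z_i-z_j)$. Sensor $i$ makes one observation
$$y_i=h_i\theta+w_i .$$
Here $\theta\in\mathbb R$ is unknown, $h_i$ is Bernoulli with $\Pr\{h_i=1\}=p_1\in(0,1)$, and $w_i\sim N(0,\sigma^2)$. All these random variables are independent. We use only the fact that $y=(y_1,\dots,y_n)$ has a density on $\mathbb R^n$.

For $z\in\mathbb R^n$ we write $\bar z=\frac1n\sum_i z_i$. Products of vectors, and inequalities between vectors or matrices, are entrywise. The all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector.

## III. Distributed MDE Algorithm

Fix $\delta>0$ and deterministic step sizes $\alpha(t),\beta(t)$. Put
$$q(a,b)=a^2-2ab-c,\qquad c=2\sigma^2\ln\frac{p_1}{1-p_1},\qquad W(t)=(1-\alpha(t))I-\beta(t)L .$$
For an input sequence $f(1),f(2),\dots\in\mathbb R^n$, let $z=\mathcal F[f]$ be the output of the consensus + innovations recursion
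$$z(0)=f(1),\qquad z(t)=W(t)z(t-1)+\alpha(t)f(t). \tag{1}$$
The map $\mathcal F$ is linear. In this notation the algorithm of [1] reads as follows.

*Step 1 (initialization).* Set $\hat\theta_i^{\pm}(1)=\sum_{j\in\Omega_i}y_j/(p_1|\Omega_i|)$ and $\hat{\bar y}_i(1)=y_i$.

*Step 2 (detection).* Set $\hat h_i^{\pm}(t)=1$ if $q(\hat\theta_i^{\pm}(t),y_i)\le0$, and $\hat h_i^{\pm}(t)=0$ otherwise.

*Step 3 (exchange).* Compute the time-$t$ values of
$$u^{\pm}=\mathcal F[y\hat h^{\pm}],\qquad v^{\pm}=\mathcal F[\hat h^{\pm}],$$
and, for $t>1$, set $\hat{\bar y}(t)=(I-\beta(t)L)\hat{\bar y}(t-1)$.

*Step 4 (estimation).* With $x_i^{\pm}(t)=u_i^{\pm}(t)/(v_i^{\pm}(t)+\delta)$, set
$$\hat\theta_i^{+}(t+1)=\max\{x_i^+(t),0\},\qquad \hat\theta_i^{-}(t+1)=\min\{x_i^-(t),0\}.$$
The estimate $\hat\theta_i(t+1)$ is $\hat\theta_i^{+}(t+1)$ if $\hat{\bar y}_i(t)\ge0$, and $\hat\theta_i^{-}(t+1)$ otherwise.

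Steps 2–4 are repeated for $t=1,2,\dots$. Ties in Step 2 give the decision 1, in accordance with the closed decision regions of [1, Sec. VI-A]. If a denominator in Step 4 vanishes, we read the ratio as 0. We will see that this can happen only finitely often.

## IV. Main Result

**Theorem 1** ([1, Theorem 1]). *Suppose that the graph is connected and that*

- $0<\alpha(t)<1$ *and* $0<\beta(t)<1$,
- $\alpha(t)\to0$ *and* $\beta(t)\to0$,
- $\beta(t)/\alpha(t)\to\infty$,
- $\sum_t\alpha(t)=\sum_t\beta(t)=\infty$.

*Then, almost surely, every decision sequence $\hat h_j^{\pm}(t)$ is eventually equal to a constant $\hat h_j^{\pm}\in\{0,1\}$, and for every $i$,*
$$\lim_{t\to\infty}\hat\theta_i(t)=
\begin{cases}
\max\left\{\dfrac{\sum_j\hat h_j^{+}y_j}{\sum_j\hat h_j^{+}+n\delta},\,0\right\} & \text{on }\{\bar y\ge0\},\\[3ex]
\min\left\{\dfrac{\sum_j\hat h_j^{-}y_j}{\sum_j\hat h_j^{-}+n\delta},\,0\right\} & \text{on }\{\bar y<0\}.
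\end{cases}\tag{2}$$

The proof is given in Section VI. In words, the network settles on a set of trusted sensors in finite time, and all nodes then converge to the regularized, sign-clipped mean of the trusted observations. The hypotheses of Theorem 1 are in force throughout Sections V and VI.

## V. Intermediate Result for the Proof

We need one fact about the recursion (1).

**Lemma 2.** *If $f$ is bounded and $z=\mathcal F[f]$, then $z_i(t)-\bar z(t)\to0$ for all $i$, and*
$$\liminf\bar f(t)\le\liminf\bar z(t)\le\limsup\bar z(t)\le\limsup\bar f(t).$$
*Also, $\hat{\bar y}_i(t)\to\bar y$ for all $i$.*

*Proof.* Suppose that $\sum_t\gamma(t)=\infty$ and that, for large $t$, we have $0\le\gamma(t)\le1$ and
$$a(t)\le(1-\gamma(t))a(t-1)+\gamma(t)b(t). \tag{3}$$
Then $\limsup a\le\limsup b$. Indeed, for any $\eta>\limsup b$, each late step multiplies the positive part of $a-\eta$ by at most $1-\gamma(t)$.

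Averaging (1) gives
$$\bar z(t)=(1-\alpha(t))\bar z(t-1)+\alpha(t)\bar f(t), \tag{4}$$
so the stated inequalities follow by taking $a=\pm\bar z$.

Let $\lambda>0$ be the smallest eigenvalue of $L$ on $\mathbf 1^\perp$. For large $t$, the norm of $W(t)$ on $\mathbf 1^\perp$ is at most $1-\lambda\beta(t)$. Hence $a=\|z-\bar z\mathbf 1\|$ satisfies (3) with $\gamma=\lambda\beta$ and $b=\alpha\|f\|/(\lambda\beta)\to0$. The same argument with $b=0$ applies to $\hat{\bar y}(t)$, whose average is always $\bar y$. ∎

## VI. Proof of Theorem 1

We work with the positive branch and omit the superscript $+$. Define the network estimate
$$x(t)=\frac{\bar u(t)}{\bar v(t)+\delta}.$$
By (4), $\bar u$ is bounded and $0\le\bar v\le1$, so $x$ is bounded. Lemma 2 then gives, for all $i$,
$$v_i(t)+\delta>0\ \text{ for large }t,\qquad x_i(t)-x(t)\to0. \tag{5}$$
For $t\ge1$ the decisions are $\hat h_i(t+1)=H_i(x_i(t))$, where $H_i(s)$ is the indicator of $q(\max\{s,0\},y_i)\le0$.

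Call $s$ a *threshold* if $s\ge0$ and $q(s,y_k)=0$ for some $k$. There are at most $2n$ thresholds. Every other real number has a neighborhood on which all the $H_i$ are constant.

### A. Convergence of the Network Estimate

**Lemma 3.** *For every $y\in\mathbb R^n$, the limit $r=r(y)=\lim_t x(t)$ exists.*

*Proof.* Otherwise, choose a non-threshold $s$ strictly between $\liminf x$ and $\limsup x$. Put $\zeta=\bar u-s(\bar v+\delta)=(\bar v+\delta)(x-s)$. By (4),
$$\zeta(t+1)=(1-\alpha(t+1))\zeta(t)+\alpha(t+1)g(t),\qquad g(t)=\frac1n\sum_i(y_i-s)H_i(x_i(t))-s\delta .$$
There are infinitely many upcrossings $\zeta(t)\le0<\zeta(t+1)$, and each requires $g(t)>0$. There are infinitely many downcrossings $\zeta(t)\ge0>\zeta(t+1)$, and each requires $g(t)<0$.

At any crossing,
$$\delta|x(t)-s|\le|\zeta(t)|\le|\zeta(t+1)-\zeta(t)|=O(\alpha(t+1)).$$
So by (5), $H_i(x_i(t))=H_i(s)$ for all $i$ at all late crossings. Thus $g(t)$ has the same value at all of them, a contradiction. ∎

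### B. Avoidance of the Thresholds

**Lemma 4.** *The set of $y$ for which $r(y)$ is a threshold has Lebesgue measure zero.*

*Proof.* Discard the null set on which $q(y_i,y_k)=0$ for some $i,k$, possibly equal. Then no observation is a threshold. Let $B$ be the set of remaining $y$ for which $r$ is a threshold. Put $d^j=\mathcal F[\hat h_je_j]$, so that
$$u=\sum_jy_jd^j,\qquad v=\sum_jd^j,\qquad \bar d^j\ge0 .$$

*1) Choosing an observation to raise.* We claim that each $y\in B$ has an index $j$ with
$$y_j>r\quad\text{and}\quad\limsup_t\bar d^j(t)>0. \tag{6}$$
We have
$$\sum_j(y_j-r)\bar d^j(t)=\bar u(t)-r\bar v(t)\to r\delta\ge0,$$
and no coefficient $y_j-r$ is zero. If (6) failed for every $j$, this would force $r=0$ and $\bar v(t)\to0$.

Since 0 would then be a threshold, we would have $c=0$. But in that case some node decides 1 at every late time. If some $y_i>0$, node $i$ does so, because $x_i(t)\to0$. Otherwise $\bar u(t)\le0$, so some node has $x_i(t)\le0$ and decides 1. Lemma 2 gives $\liminf\bar v\ge1/n$, a contradiction.

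*2) Reducing to two runs.* Let $B_j$ be the set of $y\in B$ satisfying (6). It is a Borel set, since all iterates are Borel functions of $y$. For each $y\in B_j$ choose

- an index $k$ with $q(r,y_k)=0$;
- an open interval $J$ with rational endpoints that contains $r$ but no $y_i$;
- a time $T\ge1$ such that, for all $t\ge T$ and all $i$,
$$W(t)\ge0,\qquad v_i(t)+\delta>0,\qquad x_i(t)\in J,\qquad d^j(t)\ge0. \tag{7}$$

Such a $T$ exists. The first three conditions hold for all large $t$. The fourth holds at arbitrarily large times by (6) and Lemma 2, and (1) preserves it once $W(t)\ge0$.

Give $y$ the label $(k,J,T,\hat h(1),\dots,\hat h(T))$. There are countably many labels. We show below that two points $y$ and $y'=y+\varepsilon e_j$ of $B_j$, with $\varepsilon>0$, cannot share a label. Then every line parallel to $e_j$ meets $B_j$ in a countable set, and $B=\bigcup_jB_j$ is null by Fubini's theorem.

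*3) Comparing the runs.* Suppose that $y$ and $y'$ share a label, and mark the run on $y'$ with primes. For each $i$, the numbers $y_i\le y_i'$ lie on the same side of $J$. If that is the left side, they are equal, because $y_j>r$. The identity
$$q(a',y_i')-q(a,y_i)=(a'-a)(a+a'-2y_i)-2a'(y_i'-y_i)$$
therefore shows that, for $a,a'\in J$ with $0\le a\le a'$,
$$q(a',y_i')\ \begin{cases}\le q(a,y_i)&\text{if $y_i$ lies to the right of }J,\\ \ge q(a,y_i)&\text{if $y_i$ lies to the left of }J,\end{cases} \tag{8}$$
with strict inequality when $a<a'$.

For $s\in J$, let $D^s=\mathcal F[(y'-s\mathbf 1)(\hat h'-\hat h)]$. By linearity,
$$u'-s(v'+\delta\mathbf 1)=u-s(v+\delta\mathbf 1)+\varepsilon d^j+D^s. \tag{9}$$
We prove by induction on $t\ge T$ that $D^s(t)\ge0$ for all $s\in J$. The decisions agree up to time $T$, so $D^s(T)=0$.

Assume the claim at time $t$. Taking $s=x_i(t)$ in the $i$th entry of (9) and using (7) gives $x_i'(t)\ge x_i(t)$. The numbers $a=\max\{x_i(t),0\}$ and $a'=\max\{x_i'(t),0\}$ lie in $J$, because $J$ contains $x_i(t)$, $x_i'(t)$, and $r\ge0$. So (8) gives
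$$(y_i'-s)\big(\hat h_i'(t+1)-\hat h_i(t+1)\big)\ge0\qquad\text{for all } i \text{ and all } s\in J.$$
This is the input to $D^s$ at time $t+1$. Since $W(t+1)\ge0$, the induction is complete.

Finally, average (9) over the nodes with $s=r$. For $t\ge T$,
$$(\bar v'+\delta)(x'-r)\ \ge\ (\bar v+\delta)(x-r)+\varepsilon\bar d^j .$$
The right side has a positive upper limit by (6), so $r'>r$. The strict form of (8) now gives $q(r',y_k')\ne q(r,y_k)$. But both are zero by the choice of $k$, a contradiction. ∎

### C. Proof of Theorem 1

*Proof.* By Lemma 3 and (5), $x_i(t)\to r$ for all $i$. Since $y$ has a density, Lemma 4 shows that $r$ is almost surely not a threshold. Hence $\hat h_i^+(t)$ is eventually equal to $\hat h_i^+=H_i(r)$. Lemma 2 then gives $\bar u\to\frac1n\sum_j\hat h_j^+y_j$ and $\bar v\to\frac1n\sum_j\hat h_j^+$, so
$$\hat\theta_i^+(t)\to\max\{r,0\},\qquad r=\frac{\sum_j\hat h_j^+y_j}{\sum_j\hat h_j^++n\delta}.$$
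The sequences $(-\hat\theta^-,-u^-,v^-,\hat h^-)$ form the positive branch for the observation vector $-y$, which also has a density. This gives the corresponding conclusions for the negative branch.

Lastly, $\bar y\ne0$ almost surely, and $\hat{\bar y}_i(t)\to\bar y$ by Lemma 2. Every node therefore eventually selects the branch given by the sign of $\bar y$, which proves (2). ∎

## VII. Conclusions

Almost sure convergence of the MDE algorithm follows from a tracking estimate, a crossing argument, and a comparison of two runs. The proof applies to any observation vector with a density. It also yields the ordering of the limiting decisions [1, Theorem 2] at once, since $\hat h_i^+=H_i(r)$ and $q(a,b)$ is nonincreasing in $b$ for $a\ge0$. The high-SNR performance statements [1, Theorems 3 and 4] are a separate matter and are not treated here.

## Appendix: Decisions That Never Settle

One might hope to replace Lemma 4 by a genericity condition on $y$ alone, such as requiring that no candidate limit in (2) be a threshold. This cannot work. For every $y$ in an open set, we construct admissible step sizes for which the conclusion of Theorem 1 fails at that $y$. The null set in Theorem 1 must therefore depend on the step sizes.

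Take two adjacent nodes, $p_1=\frac12$, $\delta\le1$, $y_2>0$, and $y_1=(2+4\delta+\rho)y_2$ with $0<\rho<1$. Since $c=0$, we may rescale so that $y_2=1$. On the positive branch put $z_i=u_i-2(v_i+\delta)$ and $Z=z_1+z_2$. Step 1 gives $\hat h(1)=(1,0)$, so $Z(0)=Z(1)=\rho$. Choose
$$\beta(t)=\frac{\delta}{10t},\qquad \alpha(t)=\kappa(t)\beta(t)Z(t-1),\qquad \kappa(t)\in\{1/6,\,1/\delta\}.$$
Inductively, $0<Z\le\rho$, $W\ge0$, $0\le x_i\le y_1$, $\hat h_1=1$, and $z_2\le z_1$. For $t\ge1$, $\hat h_2(t+1)=1$ exactly when $z_2(t)\le0$. One step reads
$$Z^{\rm new}=Z+\alpha(\rho-\hat h_2-Z),\qquad z_2^{\rm new}=(1-\alpha-2\beta)z_2+\beta Z-\alpha(2\delta+\hat h_2).$$
In particular, $|Z^{\rm new}-Z|\le\alpha\le Z/10$.

- *Holding $\kappa=1/6$.* Here $z_2^{\rm new}\ge(1-\alpha-2\beta)z_2+\beta Z/2$. While $z_2\le0$, we have $(1-\alpha-2\beta)Z\le Z^{\rm new}\le Z$, so $z_2/Z$ gains at least $\beta/2$ per step. Thus $z_2$ becomes and stays positive, and $Z\to\rho$.
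- *Holding $\kappa=1/\delta$.* Here $z_2^{\rm new}\le(1-\alpha-2\beta)z_2-\beta Z$. While $z_2>0$, $Z$ does not decrease and $Z+z_2/\delta$ does not increase. Thus $z_2$ becomes and stays nonpositive, and $Z$ then decreases to 0. Since $z_2\le Z/2$, $Z$ never exceeds $2/\delta$ times its starting value.

Take $\kappa(1)=1/6$. Then, in stage $m=2,3,\dots$, use $\kappa=1/\delta$ until $Z\le\rho/(2m)$, followed by $\kappa=1/6$ until $Z\ge\rho/m$. During stage $m$ we have $Z=O(1/m)$, so $\beta/\alpha\to\infty$. Stage $m$ adds at least $\rho/(2m)$ to $\sum\alpha$, so this sum diverges. All four step-size conditions therefore hold.

Nevertheless, $\hat h_2$ takes both values in every stage. Moreover, $Z\to0$, so the estimates tend to 2, which is none of the four values allowed by (2).
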